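# Model-based Reinforcement Learning for Mean-Field Control with and without Population Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A small error in the model of one agent can grow into a large error in the predicted behavior of a population. For this reason, existing guarantees for model-based mean-field control without contraction carry a factor $(1+L)^{2H}$, where $H$ is the episode length and $L$ is the Lipschitz constant of the interaction. In this paper, we determine when such a factor is necessary, for transitions that are linear in $d$ unknown parameters. First, we show that the sampling noise of any finite population removes it. With $N$ observed agents, the regret over $K$ episodes is $\tilde O(H^{3/2}d\sqrt K)$, logarithmic in $N$ and independent of $L$. Second, in the noiseless limit $N=\infty$, the number of agent trajectories needed for an $\epsilon$-optimal policy is $(1+L)^{2Hd/(d+2)}/\epsilon^2$, up to factors polynomial in $d$, $H$, $1+L$ and $\log(1/\epsilon)$. The upper bound improves the known exponent for every $d$, and the lower bound is exponential already with two states and one parameter. Moreover, a finite population can require nearly $N$ trajectories, even when $d=2$.

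## 1 Introduction

In mean-field control, a planner chooses one policy for many identical agents. Each agent's transitions depend on its own state and action, and on the distribution of states in the population. When the transitions are unknown, the planner has to learn them from the trajectories of individual agents.

**Learning on the Lifted MDP.** One approach treats the population distribution as the state of a single Markov decision process (MDP) and applies Q-learning (Gu et al., 2021; Carmona et al., 2023; see Carmona & Laurière, 2026, for a recent account). The resulting finite-state methods discretize the probability simplex, at a cost exponential in the number of states.

**Learning a Model of One Agent.** A second approach learns the transitions of a representative agent. Pásztor et al. (2023) obtain a regret bound in which Lipschitz constants are raised to the power $H$. The closest work to ours is Huang, Yardim & He (2024). Their sample complexity is polynomial in an eluder dimension, the log-size of the model class and $1/\epsilon$, times a factor of about $(1+L)^{2H}$. They remove this factor when the population dynamics are contractive. Huang, He & Krause (2024) obtain sharper bounds for the different task of finding a Nash equilibrium.

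**Limitations on the Order of $H$.** To our knowledge, it has remained open whether the exponential factor is necessary for control. The same line of work contains a lower bound that hides a Lipschitz bump in the simplex. That bound is exponential in the number of states rather than in $H$, and its model class has exponentially large eluder dimension. Yardim et al. (2024) use unstable dynamics to show that a mean-field approximation can require exponentially many agents, which concerns approximation rather than learning.

A similar factor arises in single-agent control. Fan & Ming (2021) observe that Gaussian transition noise removes it. Nearby models then give next-state laws that are close in total variation, so the future value function is Lipschitz merely because it is bounded. An infinite population moves deterministically, however noisy its agents are. This leads us to ask: *is noise at the level of the population what separates polynomial from exponential sample complexity, and what is the exact price of its absence?*

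**Our Results.** We answer both parts for linear mixture models. Write $G=(1+L)^H$.

**First**, we apply the idea of Fan and Ming to the sampling noise of $N$ agents. This gives regret $\tilde O(H^{3/2}d\sqrt K)$ with no Lipschitz or contraction assumption, and hence $\tilde O(NH^3d^2/\epsilon^2)$ trajectories (Section 3).

**Second**, for $N=\infty$ we reduce the factor $G^2$ to $G^{2d/(d+2)}$, with no dependence on the number of states or actions (Section 4).

**Third**, the exponent $2d/(d+2)$ is optimal for every $d$, and the factor $N$ is optimal up to logarithms already for $d=2$ (Section 5). In particular, no bound for the mean-field limit can be polynomial in the horizon, the eluder dimension and the log-size of the class.

## 2 Preliminaries

### 2.1 Problem Formulation

The state and action spaces are finite, of arbitrary size, and may depend on the step $h\in\{1,\dots,H\}$. We write $\|\cdot\|$ for total variation distance, and $c,C$ for positive absolute constants.

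All agents follow one policy $\pi=(\pi_h(\cdot\mid s))_{h\le H}$. Their initial states are independent with known law $\rho$. When the population distribution is $\mu_h$, an agent in state $s$ that takes action $a$ receives $r_h(s,a,\mu_h)\in[0,1]$ and moves according to $P_{\theta,h}(\cdot\mid s,a,\mu_h)$. Given the current states, agents act and move independently. The rewards are known, and the true parameter $\theta^*$ is unknown.

For $N<\infty$, $\mu_h$ is the empirical distribution of the $N$ states. For $N=\infty$, it is the deterministic flow
$$\mu_1=\rho,\qquad \mu_{h+1}=\Phi^\pi_{\theta,h}(\mu_h):=\sum_{s,a}\mu_h(s)\,\pi_h(a\mid s)\,P_{\theta,h}(\cdot\mid s,a,\mu_h).$$
Let $J_\theta(\pi)$ be the expected total reward of one agent.

Before episode $k$, the learner chooses a policy $\pi_k$ and one or more agents to record. It sees their states, actions and rewards, and nothing else. Its regret is $\sum_{k\le K}\Delta_k$, where
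$$\Delta_k=\max_\pi J_{\theta^*}(\pi)-J_{\theta^*}(\pi_k).$$
A learner has *sample complexity* $n$ if, for every $\theta^*$, it records at most $n$ trajectories and returns an $\epsilon$-optimal policy with probability at least $2/3$.

Huang, Yardim & He (2024) also let the recorded agent deviate from $\pi_k$. Our upper bounds do not need this, and our lower bound for $N=\infty$ allows it.

### 2.2 Linear Mixture Assumption

We assume that $\theta^*$ lies in a known convex body $\Theta\subset\mathbb R^d$, and that $P_{\theta,h}(s'\mid s,a,\mu)$ is a known affine function of $\theta\in\Theta$. This is the mean-field version of the linear mixture model (Ayoub et al., 2020).

In Sections 4 and 5 we also assume that rewards and transitions are $L$-Lipschitz in $\mu$, in total variation, for all $\theta\in\Theta$. Then
$$\|\Phi^\pi_{\theta,h}(\mu)-\Phi^\pi_{\theta,h}(\mu')\|\le(1+L)\|\mu-\mu'\|.\tag{1}$$

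A *$\gamma$-net* of a convex body $\mathcal C$ is a subset such that every point of $\mathcal C$ differs from some member by an element of $\gamma(\mathcal C-\mathcal C)$. For $0<\gamma\le3$ there is one with at most $(3/\gamma)^d$ points. This is the usual volume bound when $\gamma\le1$, and a single point suffices otherwise. If $\theta-\theta'\in\gamma(\Theta-\Theta)$, the kernels of $\theta$ and $\theta'$ differ by at most $\gamma$.

## 3 Regret Analysis with a Finite Population

### 3.1 Regret Decomposition

The learner records all $N$ agents and uses optimistic maximum likelihood (Liu et al., 2023; Wang et al., 2024). Let $\mathcal N$ be a net of $\Theta$ as above with $\gamma=1/(NHK^2)$, and put
$$\beta=\log(3K|\mathcal N|),\qquad \iota=\log(2dNHK),$$
so that $1\le\beta\le Cd\iota$. Let $\mathcal L_k(\theta)$ be the likelihood of all transitions seen before episode $k$. The learner chooses $(\theta_k,\pi_k)$ to maximize $J_\theta(\pi)$ over all policies and over
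$$\Theta_k=\{\theta\in\mathcal N:\ \mathcal L_k(\theta)\ge e^{-\beta}\max_{\mathcal N}\mathcal L_k\}.$$

Replacing $\theta^*$ by a nearest net point changes the law of the whole interaction by at most $1/K$, and each value by at most $H/K^2$. The expected regret changes by at most $3H$. We therefore assume $\theta^*\in\mathcal N$.

View the population as one MDP whose reward is the average reward of the agents. Let $V^k_h\in[0,H]$ be the value function of $\pi_k$ under $\theta_k$. Following Osband & Van Roy (2014), define the future value function $U^k_h(Q)=\mathbb E_Q[V^k_{h+1}]$.

Let $p^\theta_{k,h,i}$ be the next-state law that $\theta$ assigns to agent $i$ at step $h$ of the observed episode $k$, and let $Q^\theta_{k,h}=\bigotimes_i p^\theta_{k,h,i}$. Let $\mathcal H_k$ be the history before episode $k$. If $\theta^*\in\Theta_k$, optimism and the telescoped Bellman equations give
$$\Delta_k\le J_{\theta_k}(\pi_k)-J_{\theta^*}(\pi_k)=\mathbb E\Big[\sum_{h<H}\big(U^k_h(Q^{\theta_k}_{k,h})-U^k_h(Q^{\theta^*}_{k,h})\big)\,\Big|\,\mathcal H_k\Big].\tag{2}$$

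### 3.2 Population Noise and the Future Value Function

Let $\mathsf h^2(p,q)=1-\sum_s\sqrt{p(s)q(s)}$ be the squared Hellinger distance, and define
$$D_{k,h}(\theta)=\sum_{i\le N}\mathsf h^2\big(p^\theta_{k,h,i},p^{\theta^*}_{k,h,i}\big),\qquad D_k=\sum_{h<H}D_{k,h}.$$

**Lemma 1** (Smoothing by population noise). *The sum inside (2) is at most $HX_k$, where $X_k=\min\{H,\sqrt{2HD_k(\theta_k)}\}$.*

*Proof.* Total variation is at most $\sqrt{2\mathsf h^2}$, and $\mathsf h^2$ is subadditive over products. Since $0\le V^k_{h+1}\le H$,
$$U^k_h(Q^{\theta_k}_{k,h})-U^k_h(Q^{\theta^*}_{k,h})\le H\|Q^{\theta_k}_{k,h}-Q^{\theta^*}_{k,h}\|\le H\min\Big\{1,\sqrt{2D_{k,h}(\theta_k)}\Big\}.$$
Sum over $h$ and apply Cauchy–Schwarz. ∎

**Remark.** This is the step taken from Fan & Ming (2021, Lemma 2): no error is propagated through the dynamics. Their noise has a fixed variance. Ours shrinks with $N$, so $D_{k,h}$ has $N$ terms. The next lemma shows that the likelihood controls exactly the same sum, which is why no power of $N$ enters the regret.

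**Lemma 2** (Confidence sets). *With probability at least $1-1/K$, for every $k$ we have $\theta^*\in\Theta_k$ and $\sum_{j<k}D_j(\theta)\le3\beta/2$ for all $\theta\in\Theta_k$.*

*Proof.* Fix $\theta\in\mathcal N$ and let $R_k=\mathcal L_k(\theta)/\mathcal L_k(\theta^*)$. For one transition, the square root of the likelihood ratio has conditional mean $1-\mathsf h^2\le e^{-\mathsf h^2}$. Thus $R_k$ and $R_k^{1/2}\exp(\sum_{j<k}D_j(\theta))$ are nonnegative supermartingales starting at $1$.

By Ville's inequality and a union bound, all of them stay below $e^\beta$ with probability at least $1-2|\mathcal N|e^{-\beta}$. The bound on the first gives $\theta^*\in\Theta_k$. For $\theta\in\Theta_k$ we have $R_k\ge e^{-\beta}$, so the bound on the second gives the remaining claim. ∎

### 3.3 Connecting Regret with a Volume Potential

Since transition probabilities may vanish, $D_k$ need not be comparable to a quadratic form in $\theta$. We use the following extension of the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Here $|\cdot|$ is the Euclidean norm.

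**Lemma 3** (Potential for subquadratic losses). *Let $\psi_1,\dots,\psi_K:\mathbb R^d\to[0,\infty)$ be continuous, with $\psi_k(x)\le B|x|$ and*
$$\psi_k(x+v)+\psi_k(x-v)\le2\psi_k(x)+2\psi_k(v)\quad\text{for all }x,v.\tag{3}$$
*If $|v_k|\le1$ and $\sum_{j<k}\psi_j(v_k)\le1$ for every $k$, then*
$$\sum_{k\le K}\min\{1,\psi_k(v_k)\}\le Cd\log\big(2d(1+BK)\big).$$

*Proof.* Let $\Psi_k(x)=|x|^2+\sum_{j<k}\psi_j(x)$ and $Z_k=\int e^{-\Psi_k}$. Fix $k$, and write $q=e^{-\Psi_k}/Z_k$ and $v=v_k$. The function $\Psi_k$ satisfies (3), and $\Psi_k(v)\le2$.

The two integrals $\int\sqrt{q(x)q(x\pm v)}\,dx$ are equal. Averaging them and using the AM–GM inequality gives
$$\int\sqrt{q(x)q(x+v)}\,dx\ge\int q(x)^{1/2}\big(q(x+v)q(x-v)\big)^{1/4}dx\ge e^{-\Psi_k(v)/2}\ge e^{-1}.$$
By Cauchy–Schwarz, $\int\min\{q(x),q(x+v)\}\,dx\ge e^{-2}/2$.

Applying (3) to the pair $(x+v,x)$ shows that $\max\{\psi_k(x),\psi_k(x+v)\}\ge\psi_k(v)/4$. With $f=1-e^{-\psi_k}$, it follows that
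$$\log\frac{Z_k}{Z_{k+1}}\ge\int qf=\frac12\int\big(q(x)f(x)+q(x+v)f(x+v)\big)dx\ge\frac{1-e^{-\psi_k(v)/4}}{4e^2}.$$
The right side is at least $c\min\{1,\psi_k(v)\}$.

Finally, $Z_1=\pi^{d/2}$, and $\Psi_{K+1}\le2$ on the ball of radius $1/(1+BK)$. Integrating over the cube inscribed in that ball gives $\log(Z_1/Z_{K+1})\le2+d\log(\sqrt d(1+BK))$. Summing over $k$ finishes the proof. ∎

### 3.4 Regret with Linear Mixtures

**Theorem 1.** *For every finite $N$, the learner above has expected regret at most*
$$CH^{3/2}d\sqrt K\,\log(2dNHK).$$
*No Lipschitz assumption is needed. Consequently, sample complexity $\tilde O(NH^3d^2/\epsilon^2)$ is achievable.*

*Proof.* By John's theorem, we may choose coordinates in which the unit ball contains $\Theta-\Theta$ and is contained in $\sqrt d(\Theta-\Theta)$. For an observed transition, write the law of the next state under $\theta^*+x$ as $p(s')+\langle\phi(s'),x\rangle$. For $x\in\mathbb R^d$ define
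$$\tilde\psi_k(x)=\sum\sum_{s'}\Big(\sqrt{p(s')^2+\langle\phi(s'),x\rangle^2}-p(s')\Big),$$
where the outer sum runs over the transitions of episode $k$. Since $\sum_{s'}|\langle\phi(s'),x\rangle|\le2\sqrt d|x|$, we have $\tilde\psi_k(x)\le2\sqrt dNH|x|$.

The function $\omega(t)=\sqrt{p^2+t}-p$ is concave and vanishes at $0$. Hence
$$\omega((a+b)^2)+\omega((a-b)^2)\le2\omega(a^2+b^2)\le2\omega(a^2)+2\omega(b^2),$$
so $\tilde\psi_k$ satisfies (3). Next, for $p,q\ge0$ not both zero,
$$\sqrt{p^2+(q-p)^2}-p=\frac{(q-p)^2}{\sqrt{p^2+(q-p)^2}+p},\qquad\frac{(\sqrt q-\sqrt p)^2}2=\frac{(q-p)^2}{2(\sqrt p+\sqrt q)^2}.$$
In units of $\max\{p,q\}$, the first denominator lies in $[1,3]$ and the second in $[2,8]$. Therefore
$$\tfrac23D_k(\theta)\le\tilde\psi_k(\theta-\theta^*)\le8D_k(\theta).$$

On the event of Lemma 2, apply Lemma 3 with $\psi_k=\tilde\psi_k/(12\beta)$ and $v_k=\theta_k-\theta^*$. For $y_k=\min\{1,D_k(\theta_k)/\beta\}$ this gives $\sum_ky_k\le Cd\iota$. Since $X_k\le\sqrt{2H\beta y_k}+Hy_k$, Cauchy–Schwarz yields
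$$\sum_kX_k\le Cd\iota\big(\sqrt{HK}+H\big).$$
The complementary event contributes $O(H^2)$ to the expected regret. By (2) and Lemma 1, the expected regret is at most $Cd\iota(H^{3/2}\sqrt K+H^2)$. The first term dominates if $K\ge H$, and otherwise the trivial bound $HK$ suffices.

For the last claim, return a uniformly random $\pi_k$ and apply Markov's inequality. ∎

**Remark.** The algorithm and Lemma 2 are standard. Wang et al. (2024) bound the regret of this type of algorithm through an eluder dimension for the squared Hellinger distance. Lemma 3 supplies the control needed for products of linear mixtures, with no lower bound on the transition probabilities.

## 4 Sample Complexity in the Mean-Field Limit

We now take $N=\infty$, where Lemma 1 is unavailable. Learning the one-step dynamics to accuracy $\epsilon/G$ would cost $G^2/\epsilon^2$ trajectories. We learn them more coarsely and resolve the remaining uncertainty by trying a list of policies.

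### 4.1 Dependency on $H$ in the Lipschitz Constant of the Value

A *path* is a sequence of distributions $\nu=(\nu_1,\dots,\nu_H)$ with $\nu_1=\rho$. It need not be the flow of any model. Define the misfit
$$m_{\pi,\nu}(\theta)=\max_{h<H}\|\Phi^\pi_{\theta,h}(\nu_h)-\nu_{h+1}\|,$$
which is convex in $\theta$. We call $\pi$ *$w$-settled* on a convex set $\mathcal C\subset\Theta$ if some path $\nu$ has $m_{\pi,\nu}\le w$ throughout $\mathcal C$.

**Lemma 4** (Settled policies). *Suppose that $\pi$ is $w$-settled on $\mathcal C$, that $\theta,\theta'\in\mathcal C$, and that $\theta-\theta'\in\gamma(\mathcal C-\mathcal C)$. Then*
$$|J_\theta(\pi)-J_{\theta'}(\pi)|\le\gamma wH^3G.$$

*Proof.* Let $\nu$ be the settling path, and let $\mu,\mu'$ be the flows under $\theta,\theta'$. By (1), every $u\in\mathcal C$ satisfies
$$\|\Phi^\pi_{u,h}(\mu_h)-\nu_{h+1}\|\le(1+L)\|\mu_h-\nu_h\|+w\le wh(1+L)^{h-1}.\tag{4}$$
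The last inequality follows by induction on $h$, using the case $u=\theta$.

Write $\theta-\theta'=\gamma(u-u')$ with $u,u'\in\mathcal C$. Because the kernels are affine in the parameter,
$$\Phi^\pi_{\theta,h}(\mu_h)-\Phi^\pi_{\theta',h}(\mu_h)=\gamma\big(\Phi^\pi_{u,h}(\mu_h)-\Phi^\pi_{u',h}(\mu_h)\big).$$
Put $e_h=\|\mu_h-\mu'_h\|$. Then $e_1=0$, and (1) and (4) give
$$e_{h+1}\le(1+L)e_h+2\gamma wh(1+L)^{h-1}.$$
Hence $e_{h+1}\le\gamma wh(h+1)(1+L)^{h-1}$. The expected rewards at step $h$ differ by at most $(1+L)e_h$, and summing proves the claim. ∎

**Remark.** The true flow may travel far from $\nu$, into regions where the models in $\mathcal C$ disagree strongly. One might expect to pay $G$ once for reaching such a region and again for amplifying the disagreement. The two phases share the same $H$ steps, so $G$ appears only once.

### 4.2 Connecting Unsettled Policies with Volume

**Lemma 5** (Volume reduction). *Suppose that $\pi$ is not $w$-settled on a convex body $\mathcal C$, and let $\alpha=w/(4d)$. For every path $\nu$, the set $\mathcal C'=\mathcal C\cap\{m_{\pi,\nu}\le\alpha\}$ has at most $2/3$ of the volume of $\mathcal C$.*

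*Proof.* Some $u\in\mathcal C$ has $m_{\pi,\nu}(u)>w$. Thus there are a step $h$ and a set of states $E$ for which the affine function
$$\lambda(\theta)=\Phi^\pi_{\theta,h}(\nu_h)(E)-\nu_{h+1}(E)$$
has $\lambda(u)>w$. On $\mathcal C'$ we have $|\lambda|\le\alpha$.

Let $t=1/(2d)$. The set $(1-t)\mathcal C'+tu$ lies in $\mathcal C$ and has at least half the volume of $\mathcal C'$. On it $\lambda>-\alpha+tw=\alpha$, so it is disjoint from $\mathcal C'$. ∎

### 4.3 Algorithm Description

For $0<\epsilon\le1$, set
$$w=\frac{\epsilon\,G^{-d/(d+2)}}{12H^3},\qquad\gamma=3G^{-2/(d+2)},\qquad\alpha=\frac w{4d},\qquad\alpha'=\frac{\alpha}{2(2+L)}.$$

**Algorithm 1.**

1. Set $\mathcal C=\Theta$.
2. While some policy $\pi$ is not $w$-settled on $\mathcal C$, for at most $R=\lceil3d\log(2/\alpha)\rceil$ rounds:
   - Deploy $\pi$ and estimate its flow by a path $\nu$, to accuracy $\alpha'$ at every step.
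   - Replace $\mathcal C$ by $\mathcal C\cap\{m_{\pi,\nu}\le\alpha\}$. If this set has empty interior, return an arbitrary policy.
3. Take a $\gamma$-net of $\mathcal C$ and compute an optimal policy for each of its points.
4. Deploy each of these policies, estimate its value to accuracy $\epsilon/4$, and return the best.

In step 2 we use the minimum distance estimate (Devroye & Lugosi, 2001, Chapter 6). Given $M$ candidate distributions and $n$ independent samples from $\mu$, it selects a candidate. With probability at least $1-\delta$, the distance from this candidate to $\mu$ is at most three times the smallest such distance, plus $C\sqrt{\log(2M/\delta)/n}$.

**Theorem 2.** *For $N=\infty$, Algorithm 1 has sample complexity*
$$\tilde O\Big(d^4H^8(1+L)^2\cdot\frac{G^{2d/(d+2)}}{\epsilon^2}\Big),$$
*where $\tilde O$ hides logarithms of $d$, $H$, $2+L$ and $1/\epsilon$.*

*Proof.* As candidates in step 2, use the flows of $\pi$ under a $\gamma_0$-net of $\Theta$, where $\gamma_0=\alpha'/(6HG)$. By (1), one of these flows is within $\gamma_0HG=\alpha'/6$ of the true flow. The logarithm of their number is $\tilde O(dH)$. Thus $\tilde O(dH/\alpha'^2)$ trajectories per round make all estimates accurate with probability at least $9/10$. Assume that this happens.

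By (1), every round has $m_{\pi,\nu}(\theta^*)\le(2+L)\alpha'=\alpha/2$. The misfit is convex and at most $1$ on $\Theta$. Therefore $\mathcal C$ always contains $\theta^*+\frac\alpha2(\Theta-\theta^*)$. By Lemma 5, the number $r$ of rounds satisfies $(\alpha/2)^d\le(2/3)^r$, so $r<R$. The loop thus ends with every policy settled and $\theta^*\in\mathcal C$.

The net in step 3 has at most $(3/\gamma)^d=G^{2d/(d+2)}$ points. By Lemma 4, one of them predicts the value of every policy to within $\gamma wH^3G=\epsilon/4$. Its optimal policy is therefore $\epsilon/2$-optimal. By Hoeffding's inequality, $\tilde O(H^3/\epsilon^2)$ trajectories per policy make all estimates in step 4 accurate with probability at least $9/10$. The output is then $\epsilon$-optimal.

Since $R=\tilde O(dH)$, step 2 uses $\tilde O(d^2H^2/\alpha'^2)$ trajectories. This is the stated bound, and it also covers step 4. ∎

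## 5 Lower Bounds

### 5.1 Comparison with Non-interacting Agents

Both lower bounds use the averaging argument familiar from bandits (Auer et al., 2002). Consider environments indexed by a random $\theta$, whose kernels may depend on $\mu_h$ and on the deployed policy. We compare them with a reference environment whose kernels $P^0_h(\cdot\mid s,a)$ depend on neither. All environments share $\rho$ and a reward that depends only on the agent's state.

**Lemma 6** (Information per trajectory). *Suppose that the following hold for every fixed policy $\pi$.*

- *Every kernel $P$ that can be used at step $h$ under $(\theta,\pi)$ satisfies $\mathrm{KL}(P^0_h(\cdot\mid s,a)\,\|\,P(\cdot\mid s,a))\le\kappa_h(\theta,\pi)$ for all $s,a$, where $\mathbb E_\theta\sum_h\kappa_h(\theta,\pi)\le\kappa$.*
- *The policy $\pi$ lies in a target set $\Pi_\theta$ with probability at most $1/10$ over $\theta$.*

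*Then a learner that records at most $n$ trajectories returns a member of $\Pi_\theta$ with probability at most $1/10+\sqrt{n\kappa/2}$.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the learner's transcript. Given the transcript so far, actions have the same conditional law under both. Under $\mathbb P_\theta$, the next states of the recorded agents follow a mixture, over the unobserved population, of products of kernels. By convexity and the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\mathbb E_0\sum_kn_k\sum_h\kappa_h(\theta,\pi_k),$$
where $n_k$ agents are recorded in episode $k$. Since $\mathbb P_0$ does not depend on $\theta$, the average over $\theta$ is at most $n\kappa$. Under $\mathbb P_0$ the success probability is at most $1/10$. Pinsker's and Jensen's inequalities finish the proof. ∎

### 5.2 The Exponent in the Mean-Field Limit

**Theorem 3.** *Let $N=\infty$, $d\ge1$ and $H\ge4$. Suppose that $g:=L(1+L)^{H-3}\ge1$ and $\epsilon\le1/(500H(1+L))$. There is a $d$-dimensional $L$-Lipschitz linear mixture family, with at most $2d$ states per step and two actions, on which every learner has sample complexity at least*
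$$\frac{c\,g^{2d/(d+2)}}{H^3(1+L)^2\,\epsilon^2}.$$

*Proof.* Let $\Theta=[0,1]^d$, and set
$$w=\frac{4\epsilon}g,\qquad\gamma=\frac{g^{-2/(d+2)}}{120},\qquad\eta=\frac w\gamma=480\,\epsilon\,g^{-d/(d+2)}\le\frac14,\qquad b=\frac1{4H^2}.$$
Let $c_h=1-(1-b)^{h-2}$, and write $[x]_0^y$ for $x$ clipped to $[0,y]$. The dynamics are as follows.

- At step 1, the state $i$ is uniform on $\{1,\dots,d\}$. After action $a\in\{0,1\}$, the agent moves to $(i,1)$ with probability $\frac12+\eta(a-\theta_i)$, and otherwise to $(i,0)$.
- At step 2, it moves to the state *on* with probability $b+L(w-\|\mu_2-\mathrm{Unif}\|)_+$, and otherwise to *off*.
- At steps $3\le h<H$, an agent that is on stays on. An agent that is off switches on with probability $b+L[\mu_h(\mathrm{on})-c_h]_0^{4\epsilon}$.

The only reward is $1$ for being on at step $H$. The kernels are affine in $\theta$ and $L$-Lipschitz in $\mu$. All switching probabilities lie in $[b,1/2]$.

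*Values.* Let $p_i=\pi_1(1\mid i)$ and $\ell=\|p-\theta\|_1/d$. Then $\|\mu_2-\mathrm{Unif}\|=\eta\ell$. The excess $x_h=\mu_h(\mathrm{on})-c_h$ satisfies
$$x_3=L\eta(\gamma-\ell)_+,\qquad x_{h+1}=(1-b)x_h+(1-c_h-x_h)Lx_h.$$
The clipping is inactive here because, by induction, $0\le x_h\le(1+L)^{h-3}Lw\le4\epsilon$.

Each of $b$, $c_h$ and $x_h$ is at most $1/(4H)$. Hence $x_{h+1}\ge(1+L)(1-\frac1{2H})x_h$, and $x_H\ge\frac12(1+L)^{H-3}x_3$. A policy with $p=\theta$ has value at least $c_H+2\epsilon$, whereas a policy with $\ell\ge\gamma$ has value $c_H$. So every $\epsilon$-optimal policy lies in $\Pi_\theta=\{\pi:\ell<\gamma\}$.

*Prior.* Draw a uniform point of $[0,1]^d$ and round its coordinates down to multiples of $\gamma$ to obtain $\theta$. If $\ell<\gamma$, the unrounded point lies in the $\ell_1$ ball of radius $2\gamma d$ around $p$. For every fixed policy, therefore,
$$\mathbb P(\ell<\gamma)\le\frac{(4\gamma d)^d}{d!}\le(4e\gamma)^d\le\frac{g^{-2d/(d+2)}}{10}.$$

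*Information.* The reference environment uses probability $1/2$ at step 1 and switching probability $b$ afterwards. For Bernoulli laws, $\mathrm{KL}(q\|q')\le(q-q')^2/(q'(1-q'))$. We may thus take $\kappa_1=6\eta^2$ and $\kappa_h=128H^2L^2\epsilon^2\,\mathbf 1\{\ell<\gamma\}$ for $h\ge2$. Lemma 6 applies with
$$\kappa=CH^3(1+L)^2\epsilon^2g^{-2d/(d+2)},$$
and success probability $2/3$ requires $n\ge1/(2\kappa)$. The bounds $\kappa_h$ hold for every action, so the argument also covers recorded agents that deviate. ∎

**Remark.** The condition $g\ge1$ forces $L\ge1/H$, and then $g\ge G/(H(1+L)^3)$. So Theorems 2 and 3 match up to polynomial factors. If $g<1$, then $G\le8H$ and there is no exponential factor to account for.

The prior is supported on $\exp(O(d+\log g))$ models. The total variation distance between two of their kernels is nonzero only at step 1, where it depends on the input only through $i$. Their eluder dimension in total variation is therefore at most $d$. For $d\ge\log g$ we have $g^{2d/(d+2)}\ge e^{-4}g^2$. Thus the exponent in the factor $(1+L)^{2H}$ of Huang, Yardim & He (2024) is optimal for general classes, although it can be improved in every fixed dimension.

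### 5.3 The Factor $N$ with a Finite Population

Sampling noise blurs any test of width below $N^{-1/2}$, so the preceding construction suggests a cost of only $N^{d/(d+2)}$. A sequence of tests is harder. Each test that is passed doubles the signal used by the next one.

**Theorem 4.** *For every sufficiently large $N$, there is a linear mixture family with $d=2$, $L=3$, eight states, four actions and $H=O(\log^2N)$ on which every learner has sample complexity at least $cN/\log^4N$ for $\epsilon=1/30$.*

*Proof.* The states are $\sigma=(\sigma_0,\sigma_1,\sigma_2)\in\{\pm1\}^3$, the actions are $a\in\{0,1\}^2$, and $\Theta=[0,1]^2$. For $\|y\|_1\le1/2$, let
$$B_y(\sigma)=\frac{1+\langle\sigma,y\rangle}8,$$
a distribution with mean $y$. Every transition will draw the next state from some $B_y$. Let $z=(z_0,z_1,z_2)$ be the mean state of the current population.

Put $\zeta=C_0\sqrt{\log N/N}$ for a large constant $C_0$, and $u_j=16\cdot2^j\zeta$. Choose $I$ with $1/12<u_I\le1/6$. The initial law is $B_{(u_0,0,0)}$. Stage $j=0,\dots,I-1$ has three parts.

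- *Probe* (one step): $y=F\cdot(1,\,a_1-\theta_1,\,a_2-\theta_2)$, where $F=[z_0-\zeta]_0^{u_j}$.
- *Test* (one step): $y=\big((10\zeta-\|z-(u_j,0,0)\|_\infty)_+,\,0,\,0\big)$.
- *Amplify* ($j+3$ steps): $y=\big([3(z_0-\zeta)]_0^{u_{j+1}},\,0,\,0\big)$.

After the last stage, an agent receives reward $\mathbf 1\{\sigma_0=1\}$. Thus $H=O(I^2)=O(\log^2N)$. The kernels are affine in $\theta$. Each coordinate of $z$ is $2$-Lipschitz in $\mu$, and $\|B_y-B_{y'}\|\le\|y-y'\|_1/2$, so $L=3$ is valid.

Given the current states, the next empirical distribution has mean $B_{\bar y}$, where $\bar y$ averages $y$ over the agents and their action distributions. We call $\bar y_0$ the *bias*. An episode is *typical* if each empirical distribution, including the initial one, is within $\zeta/2$ of its conditional mean. By Hoeffding's inequality, this has probability at least $1-N^{-2}$. In a typical episode, each $z$ is within $\zeta$ of the preceding $\bar y$ in every coordinate.

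*A good policy.* Let agents choose actions with mean $\theta$ in every state, and consider a typical episode. If stage $j$ is entered with bias $u_j$, then $F\in[u_j-2\zeta,u_j]$, and the test outputs bias at least $7\zeta$. An amplifying step maps a bias $x\ge6\zeta$ to at least $\min\{2x,u_{j+1}\}$. The stage therefore ends with bias $u_{j+1}$. The bias is never negative, so this policy has value at least $\frac12+\frac1{24}(1-N^{-2})$.

*Arbitrary policies.* Let $p_j$ be the mean action of $\pi$ at the probe of stage $j$ when states have law $B_{(u_j,0,0)}$. It depends only on $\pi$. We claim that, in a typical episode, a nonzero output of test $j$ implies
$$\|p_j-\theta\|_\infty<3\cdot2^{-j}.\tag{5}$$
Let $\bar a$ be the mean action of $\pi$ under the empirical state distribution at the probe. A nonzero output gives
$$F>u_j-11\zeta\ge\tfrac5{16}u_j,\qquad F\|\bar a-\theta\|_\infty<11\zeta.$$
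The bias $x$ entering the stage satisfies $F\le x\le u_j$. The empirical distribution at the probe is therefore within $6\zeta$ of $B_{(u_j,0,0)}$, so $\|\bar a-p_j\|_\infty\le6\zeta\le\zeta/u_j$. Altogether $\|p_j-\theta\|_\infty<37\zeta/u_j$, which proves (5).

If a test outputs zero in a typical episode, then $\|z\|_\infty\le\zeta$ at the next step, and by induction every later $y$ is zero. Let $j^*=j^*(\theta,\pi)$ be the first $j$ that violates (5), or $I$ if there is none. If $j^*<I$, the value of $\pi$ is at most $\frac12+N^{-2}$. Every $1/30$-optimal policy thus lies in $\Pi_\theta=\{\pi:j^*=I\}$.

*Information.* When $j^*<I$, modify the environment by forcing $y=0$ after the probe of stage $j^*$. The modified and original environments can be coupled to agree on typical episodes. For a learner with $n\le N$, the modification changes the success probability by at most $1/N$.

In the modified environment, $\|y\|_1\le3u_{j^*}$ always holds. Take $B_0$ as the reference kernel. From $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, we get
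$$\mathrm{KL}(B_0\|B_y)\le|y|^2\le9u_{j^*}^2.$$
For uniform $\theta\in[0,1]^2$, condition (5) at stage $j-1$ gives $\mathbb P(j^*\ge j)\le144\cdot4^{-j}$. Hence
$$\mathbb E\,u_{j^*}^2\le C\zeta^2(I+1),\qquad\mathbb P(j^*=I)\le1/10.$$
Lemma 6 applies with $\kappa=CH\zeta^2(I+1)=O(\log^4N/N)$. The success probability is at most $1/10+1/N+\sqrt{n\kappa/2}$, which proves the theorem. ∎

### 5.4 Discussion

Our results concern statistical cost. Both algorithms solve optimization problems that may be computationally hard, and we have not optimized the polynomial factor in Theorem 2.

The lower bounds use the fact that the population is seen only through recorded agents. They do not apply to a learner that is told $\mu_h$ exactly. Theorem 4 shows that the factor $N$ is needed for long horizons, but we do not determine the full crossover between $N$ and $G^{2d/(d+2)}$.

## 6 Conclusion

We have shown that the exponential dependence on the horizon in model-based mean-field control is unavoidable in the noiseless limit, and that its exact order for linear mixtures is $(1+L)^{2Hd/(d+2)}$. In a finite population, sampling noise smooths the future value function. A number of episodes polynomial in $H$, $d$, $1/\epsilon$ and $\log N$ then suffices, provided that every agent is recorded.

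## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., and Yang, L. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

Carmona, R. and Laurière, M. Mean field reinforcement learning: Theory and algorithms for mean field control. arXiv:2607.01525, 2026.

Carmona, R., Laurière, M., and Tan, Z. Model-free mean-field reinforcement learning: Mean-field MDP and mean-field Q-learning. *Annals of Applied Probability*, 2023.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Fan, Y. and Ming, Y. Model-based reinforcement learning for continuous control with posterior sampling. *ICML*, 2021.

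Gu, H., Guo, X., Wei, X., and Xu, R. Mean-field controls with Q-learning for cooperative MARL: Convergence and complexity analysis. *SIAM Journal on Mathematics of Data Science*, 2021.

Huang, J., He, N., and Krause, A. Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*, 2024.

Huang, J., Yardim, B., and He, N. On the statistical efficiency of mean-field reinforcement learning with general function approximation. *AISTATS*, 2024.

Liu, Q., Netrapalli, P., Szepesvári, C., and Jin, C. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.

Osband, I. and Van Roy, B. Model-based reinforcement learning and the eluder dimension. *NeurIPS*, 2014.

Pásztor, B., Krause, A., and Bogunovic, I. Efficient model-based multi-agent mean-field reinforcement learning. *Transactions on Machine Learning Research*, 2023.

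Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

Yardim, B., Goldman, A., and He, N. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.
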